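# A Cut Argument for High-Gain Practical Formation Control of Diffusively Coupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the high-gain theorem of Sharf, Koch, Zelazo and Allgöwer. The agents are maximal equilibrium-independent passive (MEIP) SISO systems, the controllers are output-strictly MEIP, and the integral function of the controllers is minimized at a unique formation. If the agents can approximate this formation in steady state, then for large gain every closed-loop steady state is $\varepsilon$-close to it. The proof sums the inputs over one cut of the graph, and uses neither duality nor compactness. Practical formation control follows whenever the closed loop settles. Both provisos are used in the original proof and are necessary for its conclusion, and we show that neither follows from the printed hypotheses. For strictly increasing controllers vanishing at a realizable target, the same cut bound shows that the iterative gain update of those authors halts for every step size, provided each experiment settles.

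## I. Introduction

Passivity allows a multi-agent system to be analyzed from the input-output behavior of its parts. Arcak [2] applied it to group coordination, and Hines, Arcak and Packard [3] removed the need to know the equilibrium in advance. Bürger, Zelazo and Allgöwer [4] introduced MEIP systems and identified their closed-loop steady states with the solutions of two dual network optimization problems; see also [5].

Strong coupling is a standard way to synchronize heterogeneous agents approximately [6], [7]. Sharf, Koch, Zelazo and Allgöwer [1] showed how to use it without a model of the agents. Their main theorem [1, Theorem 2] asserts that amplifying the controllers drives the relative outputs arbitrarily close to the minimizer of the controllers' integral function. Their proof, the only one we know of, passes to an optimization problem through the Legendre transform, obtains a growth estimate by compactness, and compares optimal values.

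In this work, we argue directly with the steady-state equations. A large formation error leaves a gap among the agents' sorted output errors. The controllers push a flow across this gap that grows with the gain, while monotonicity limits the flow that the agents can supply. Hence the gain cannot be large.

The ingredients have precedents. Our bound on the flow is a version of the no-gain property of resistive circuits [8], [9]. Cuts are the usual test directions in separable convex potential problems [10], and they appear in coupling thresholds for synchronization [11]. What we add is their use in the setting of [1].

This paper makes three contributions. First, we prove [1, Theorem 2] under two conditions on which its original proof also relies: the formation is attainable, and the closed loop settles. Both are necessary, so no valid case of the theorem is lost. Without them the printed statement is false, as two examples show. Second, we prove settling directly for output-strict agents with bounded, uniformly continuous signals, instead of quoting it. Third, for strictly increasing controllers vanishing at a realizable target, we prove the termination claim of [1, Theorem 3] in a few lines and for every step size, again assuming that the experiments settle.

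*Notations.* The graph $\mathcal G=(\mathbb V,\mathbb E)$ has $n$ vertices, $m\ge1$ edges and incidence matrix $\mathcal E\in\mathbb R^{n\times m}$. Thus $(\mathcal E^Ty)_e=y_i-y_j$ for $e=(i,j)$. For $S\subseteq\mathbb V$ with indicator vector $\mathbf 1_S$, the *cut vector* $s=\mathcal E^T\mathbf 1_S$ has entries $\pm1$ on the edges with exactly one end in $S$, and $0$ elsewhere. The finite set of nonzero cut vectors is denoted $\mathcal C$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_1=\sum_i|u_i|$. Signals carry the argument $t$. Results in [1] and [4] are numbered as in the arXiv versions.

## II. Background: Passivity and Steady States

### A. Maximal Equilibrium-Independent Passivity

The *steady-state relation* of a SISO system is the set of its constant input-output pairs. It is *monotone* if $(p-p')(q-q')\ge0$ for any two pairs $(p,q),(p',q')$ in it. It is *maximally monotone* if, in addition, no pair can be added without violating this.

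**Definition 1** ([4]). A system with input $p(t)$ and output $q(t)$ is *MEIP* if its steady-state relation is maximally monotone and, for each pair $(p,q)$ in the relation, there are a storage function $W\ge0$ and a constant $\rho\ge0$ such that
$$\dot W\le (p(t)-p)(q(t)-q)-\rho\,(q(t)-q)^2. \tag{1}$$
It is *output-strictly MEIP* if one can always take $\rho>0$.

### B. Diffusively Coupled Networks

Each vertex carries an agent $\Sigma_i:u_i\mapsto y_i$ with steady-state relation $k_i$. Each edge carries a controller $\Pi_e:\zeta_e\mapsto\mu_e$ with relation $\gamma_e$, followed by a gain $a_e>0$. Let $k,\gamma$ be the stacked relations and let $A=\mathrm{diag}(a_e)$. The loop is closed by $\zeta(t)=\mathcal E^Ty(t)$ and $u(t)=-\mathcal EA\mu(t)$. A *steady state* is a tuple of constant vectors satisfying
$$(u,y)\in k,\qquad(\zeta,\mu)\in\gamma,\qquad\zeta=\mathcal E^Ty,\qquad u=-\mathcal EA\mu. \tag{2}$$

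**Assumption 1.** Every agent is MEIP, and every controller is output-strictly MEIP.

As in [1], the *integral function* of the controllers is $\Gamma(\zeta)=\sum_e\Gamma_e(\zeta_e)$, where $\Gamma_e:\mathbb R\to(-\infty,\infty]$ is a closed proper convex function with $\partial\Gamma_e=\gamma_e$.

## III. Problem Formulation

Let Assumption 1 hold, let $A=\alpha I$, and suppose that $\Gamma$ has a unique minimizer $\zeta_1$ in $\mathrm{Im}(\mathcal E^T)$. The conclusion of [1, Theorem 2] is the following.

**(P)** For each $\varepsilon>0$ there is $\alpha_0>0$ such that, for all $\alpha>\alpha_0$ and all initial conditions, $y(t)$ converges to a steady-state output $y$ with $\|\mathcal E^Ty-\zeta_1\|<\varepsilon$.

Statement (P) immediately implies two conditions.

**(A)** *Attainability:* $\zeta_1$ lies in the closure of $\{\mathcal E^Ty:(u,y)\in k\}$.

**(S)** *Settling:* for all large $\alpha$ and all initial conditions, $y(t)$ converges to the output of a steady state.

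The proof in [1] uses both. Condition (S) is quoted from earlier work in [1, Theorem 1]. As for (A), let $K$ be the integral function of $k$, and $K^\star$ its Legendre transform. The proof of [1, Lemma 3] takes $K^\star(y_0)$ to be finite at some $y_0$ with $\mathcal E^Ty_0=\zeta_1$. This implies (A), because the domain of $K^\star$ lies in the closure of the range of $k$ [12, Theorems 6.3, 23.4 and 23.5].

Neither condition follows from the printed hypotheses. Both examples below have two agents and one edge.

**Example 1.** Take the agents $\dot x_i=-x_i+u_i$, $y_i=\tanh x_i$, and the controller $\mu=\zeta-3$. Assumption 1 holds, with storage $\int_{\bar x}^{x}(\tanh\sigma-\tanh\bar x)\,d\sigma$ for an agent at the equilibrium $\bar x$. Here $\zeta_1=3$, but $|\zeta(t)|<2$ always. So (A) fails.

**Example 2.** Let each agent, with its index omitted, and the controller be
$$\begin{aligned}
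&\dot x_1=-x_1+u,\qquad \dot x_2=-x_3+u,\qquad \dot x_3=x_2,\qquad y=x_1+x_2,\\
&\dot\eta_1=-\eta_2+\mu,\qquad \dot\eta_2=\eta_1,\qquad \mu=\zeta-\eta_1.
\end{aligned}$$
Both steady-state relations are the identity, so $\zeta_1=0$ and (A) holds. Writing tildes for deviations from an equilibrium, we have
$$\tfrac{d}{dt}\tfrac12\|\tilde x\|^2=\tilde u\tilde y-\tilde x_1^2,\qquad \tfrac{d}{dt}\tfrac12\|\tilde\eta\|^2=\tilde\zeta\tilde\mu-\tilde\mu^2,$$
so Assumption 1 holds. For every gain and every $R$, the closed loop has a solution with the first agent at $R(0,\cos t,\sin t)$, the second at $0$, and $\eta=R(\cos t,\sin t)$. Along it $\mu(t)=0$ and $\zeta(t)=R\cos t$. So (S) fails, and even the relative output does not converge.

Our task is therefore to deduce (P) from (A) and (S). We first record when the network does settle. In the convergence theorem [4, Theorem 3.4], strictness is required of the *agents*, and Barbalat's lemma is applied. The next proposition makes the needed regularity explicit. Its proof is in the appendix and is independent of Section IV.

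**Proposition 1.** *Let Assumption 1 hold, fix positive gains, and consider a closed-loop solution on $[0,\infty)$ with $y(t)$ and $\mu(t)$ bounded.*

*i) Every accumulation point, as $T\to\infty$, of $\frac1T\int_0^T(u(t),y(t),\zeta(t),\mu(t))\,dt$ is a steady state.*

*ii) Suppose also that $y(t)$ and $\mu(t)$ are uniformly continuous. If the agents are output-strictly MEIP, then $y(t)$ converges to a steady-state output. If the controllers are memoryless and strictly increasing, then $\zeta(t)$ converges to a steady-state relative output.*

## IV. Practical Formation Control with Uniform Gains

We first prove the main theorem, and then discuss the data needed to choose the gain.

### A. Theory

**Theorem 1.** *Let Assumption 1 hold, let $\Gamma$ have a unique minimizer $\zeta_1$ in $\mathrm{Im}(\mathcal E^T)$, and assume (A). For each $\varepsilon>0$ there is $\alpha_0>0$ such that, for all $\alpha>\alpha_0$, every steady state with $A=\alpha I$ satisfies $\|\mathcal E^Ty-\zeta_1\|<\varepsilon$. In particular, (S) implies (P).*

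The proof needs one lemma, which bounds the flow across a cut independently of the gains.

**Lemma 1.** *Let each $k_i$ be monotone, let $(u^\star,y^\star)\in k$, and let $(u,y,\zeta,\mu)$ be a steady state. For $\tau\in\mathbb R$, let $s$ be the cut vector of $S=\{i:y_i-y_i^\star>\tau\}$. Then $s^TA\mu\le\|u^\star\|_1$.*

*Proof.* Since $u=-\mathcal EA\mu$, the inputs sum to zero, and
$$s^TA\mu=-\sum_{i\in S}u_i=\sum_{i\notin S}u_i .$$
If $\tau\ge0$, then $y_i>y_i^\star$ on $S$, so $u_i\ge u_i^\star$ there and the middle expression is at most $\|u^\star\|_1$. If $\tau<0$, then $y_i<y_i^\star$ off $S$, so $u_i\le u_i^\star$ there and the last expression is at most $\|u^\star\|_1$. ∎

*Proof of Theorem 1.* Put $\delta=\varepsilon/(2n\sqrt m)$. By (A), choose $(u^\star,y^\star)\in k$ with $\|\mathcal E^Ty^\star-\zeta_1\|\le\delta$. Since $\zeta_1$ is the unique minimizer and $\mathcal C\subset\mathrm{Im}(\mathcal E^T)$ is finite,
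$$M:=\min_{s\in\mathcal C}\big[\Gamma(\zeta_1+\delta s)-\Gamma(\zeta_1)\big]>0 .$$

Suppose that a steady state has $\|\zeta-\zeta_1\|\ge\varepsilon$, and let $z=y-y^\star$. Some edge $e=(i,j)$ has $|\zeta_e-\zeta_{1,e}|\ge2n\delta$, so $|z_i-z_j|\ge(2n-1)\delta$. The entries of $z$ divide the interval between $z_i$ and $z_j$ into at most $n-1$ pieces. Hence that interval contains a gap $(\tau,\tau+2\delta)$ with no entry of $z$.

Let $s\in\mathcal C$ be the cut vector of $\{l:z_l>\tau\}$. Each edge $e$ with $s_e\ne0$ spans the gap, so $s_e(\mathcal E^Tz)_e\ge2\delta$, and thus $s_e(\zeta_e-\zeta_{1,e})\ge\delta$. That is, $\zeta_{1,e}+\delta s_e$ lies between $\zeta_{1,e}$ and $\zeta_e$. The slopes of a convex function increase and $\mu_e\in\partial\Gamma_e(\zeta_e)$, so
$$\Gamma_e(\zeta_{1,e}+\delta s_e)-\Gamma_e(\zeta_{1,e})\le\delta s_e\mu_e .$$
Summing over these edges and applying Lemma 1 gives
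$$M\le\delta\,s^T\mu\le\delta\|u^\star\|_1/\alpha .$$
Therefore any $\alpha_0>\delta\|u^\star\|_1/M$ works. ∎

**Remark 1.** The proof in [1] needs the optimization problem, a lower bound on its objective, and a minimum over a sphere. Here the agents enter only through a comparison with one pair $(u^\star,y^\star)$, and the minimum is over a finite set. The function $\Gamma$ may take the value $+\infty$, and so may $M$, in which case $1/M$ is read as $0$.

**Remark 2.** Theorem 1 also applies to networks that do not settle. By Proposition 1 i), for $\alpha>\alpha_0$, every solution on $[0,\infty)$ with bounded $y(t)$ and $\mu(t)$ satisfies
$$\limsup_{T\to\infty}\Big\|\frac1T\int_0^T\zeta(t)\,dt-\zeta_1\Big\|<\varepsilon .$$

### B. Gains from Steady-State Data

The threshold $\delta\|u^\star\|_1/M$ depends on the agents only through one steady-state pair each, taken near the formation. When each controller vanishes at the target, no gap is needed, and the bound holds edge by edge.

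**Corollary 1.** *Let Assumption 1 hold. Suppose that $0\in\gamma(\zeta^\star)$ and that $\zeta^\star=\mathcal E^Ty^\star$ for some $(u^\star,y^\star)\in k$. Then, for any positive gains, every steady state satisfies*
$$a_e|\mu_e|\le\|u^\star\|_1\qquad\text{whenever }\zeta_e\ne\zeta_e^\star .$$

*Proof.* Let $z=y-y^\star$ and $e=(i,j)$. Apply Lemma 1 with $\tau=\min\{z_i,z_j\}$, so that $s_e\ne0$. Every edge $f$ with $s_f\neq0$ has $s_f(\zeta_f-\zeta_f^\star)>0$, hence $s_f\mu_f\ge0$ by monotonicity. Thus $a_e|\mu_e|\le s^TA\mu\le\|u^\star\|_1$. ∎

For the proportional controllers $\mu_e=\zeta_e-\zeta_e^\star$ and $A=\alpha I$, this gives
$$\|\zeta-\zeta^\star\|\le\sqrt m\,\|u^\star\|_1/\alpha . \tag{3}$$
A gain of order $1/\varepsilon$ therefore suffices. For the same controllers, the threshold in [1, Remark 2] is of order $1/\varepsilon^2$.

## V. Iterative Practical Formation Control with Edge-Dependent Gains

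Algorithm 3 of [1] starts from positive gains $a^{(0)}$ and a step size $h>0$. At each step it measures the steady-state relative output $\zeta$. If the error is too large, it replaces $a$ by $a+hv$, where
$$v_e=\frac{\zeta_e-\zeta_e^\star}{\gamma_e(\zeta_e)}\quad\text{if }\gamma_e(\zeta_e)\ne0,\qquad v_e=0\quad\text{otherwise.}$$

**Theorem 2.** *Under the hypotheses of Corollary 1, let each $\gamma_e:\mathbb R\to\mathbb R$ be a strictly increasing function, and suppose that each experiment returns the relative output of a steady state. Then, for all $h>0$ and $\varepsilon>0$, the iteration reaches $\|\zeta-\zeta^\star\|<\varepsilon$ in finitely many steps.*

*Proof.* Since $v\ge0$, the gains never decrease. Put $B=\|u^\star\|_1$, $\delta=\varepsilon/\sqrt m$ and $g=\min_{e,\pm}|\gamma_e(\zeta_e^\star\pm\delta)|>0$. At a step with $\|\zeta-\zeta^\star\|\ge\varepsilon$, select an edge with $|\zeta_e-\zeta_e^\star|\ge\delta$. Corollary 1 gives $g\le|\mu_e|\le B/a_e$. Hence $B>0$, and
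$$a_e\le B/g,\qquad v_e\ge\delta a_e^{(0)}/B .$$
An edge can thus be selected only while its gain is at most $B/g$, and each selection raises that gain by at least a fixed amount. So each edge is selected finitely often. ∎

In [1, Theorem 3], termination is asserted for small $h$, with $k^{-1}$ and $\gamma$ differentiable functions and $\gamma_e'>0$. The proof there also uses $\gamma(\zeta^\star)=0$ and settling, so Theorem 2 covers that case. The descent inequality in the same theorem is not needed here, and we do not reprove it.

## VI. Case Study: Vehicles with Drag

The vehicles in [1] obey $\dot x_i=-c_i|x_i|x_i+u_i+w_i$ and $y_i=x_i$, with unknown constants $c_i>0$ and $w_i$. They are coupled by $\mu_e=\zeta_e$, and the goal is consensus.

Each agent is MEIP with storage $\frac12(x_i-\bar x_i)^2$, and its steady-state relation is a bijection of $\mathbb R$. By Remark 3 in the appendix and Proposition 1 ii), $\zeta(t)$ converges to a steady-state relative output from every initial condition. Taking $y^\star=0$ and $u^\star=-w$ in (3) gives
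$$\lim_{t\to\infty}\|\zeta(t)\|\le\sqrt m\,\|w\|_1/\alpha .$$
A bound on the external forces is thus enough to choose the gain, with no experiments and no knowledge of the drag.

## VII. Conclusions and Future Work

We derived the high-gain theorem of [1], under the necessary conditions (A) and (S), from a bound on the flow across one cut. Under the hypotheses of Theorem 2, the same bound gives termination of the gain iteration for every step size. The argument depends on ordering scalar outputs, and it would be of interest to find a counterpart for the MIMO networks of [5].

## Appendix: Proving Proposition 1

Part i) applies Minty's maximality argument [13] to time averages. Part ii) is the standard argument of [4, Theorem 3.4].

*Proof of i).* Take times $T_j\to\infty$ along which the averages converge to $(\bar u,\bar y,\bar\zeta,\bar\mu)$. By boundedness, we may pass to a subsequence along which the averages of all products $u_i(t)y_i(t)$ and $\zeta_e(t)\mu_e(t)$ also converge. We denote these limits by a bar as well.

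Consider any agent or controller, with input $p(t)$, output $q(t)$ and relation $r$, and set $c=\overline{pq}-\bar p\,\bar q$. Averaging (1) and using $W\ge0$ gives
$$c+(\bar p-p')(\bar q-q')\ge0\qquad\text{for all }(p',q')\in r .$$
If $c\le0$, maximality gives $(\bar p,\bar q)\in r$, and choosing this pair shows that $c=0$. So $c\ge0$ always, and $c=0$ implies $(\bar p,\bar q)\in r$.

The linear interconnection equations hold both for the signals and for their averages. Hence so does the identity $u^Ty+\zeta^TA\mu=0$, which yields $\sum_ic_i+\sum_ea_ec_e=0$. All the terms are nonnegative, so all vanish, and the averages satisfy (2). ∎

*Proof of ii).* By i), there is a steady state $(\bar u,\bar y,\bar\zeta,\bar\mu)$. Let $W=\sum_iW_i+\sum_ea_eW_e$ be built from the storage functions at this steady state. When the inequalities (1) are added with these weights, the supply terms cancel, leaving
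$$\dot W\le-\sum_i\rho_i(y_i(t)-\bar y_i)^2-\sum_ea_e\rho_e(\mu_e(t)-\bar\mu_e)^2. \tag{4}$$
Since $W\ge0$, each deviation with a positive coefficient is square-integrable. By Barbalat's lemma [14, Lemma 8.2], a bounded, uniformly continuous, square-integrable function on $[0,\infty)$ tends to zero. Thus $\mu(t)\to\bar\mu$, and $y(t)\to\bar y$ if the agents are output-strict. For memoryless, strictly increasing controllers, $\gamma_e(\zeta_e(t))\to\gamma_e(\bar\zeta_e)$ forces $\zeta_e(t)\to\bar\zeta_e$. ∎

**Remark 3.** Under Assumption 1 with $A=\alpha I$, the boundedness and uniform continuity in Proposition 1 hold for all initial conditions in the following setting:

- $K$ and $\Gamma$ are finite, as in [1, Lemma 3], and $\Gamma$ has a minimizer in $\mathrm{Im}(\mathcal E^T)$.
- The closed loop is an ordinary differential equation with continuous right-hand side, and $y,\mu$ are continuous functions of its state.
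- The storage functions are radially unbounded.

Indeed, $K^\star(y)\ge\|y\|-\max_{\|u\|\le1}K(u)$, so the closed proper convex function $K^\star(y)+\alpha\Gamma(\mathcal E^Ty)$ attains its minimum. Since $\Gamma$ is finite, the subdifferential of this function is $k^{-1}(y)+\alpha\mathcal E\gamma(\mathcal E^Ty)$ [12, Theorems 23.5, 23.8 and 23.9]. A minimizer therefore gives a steady state. Inequality (4) at this steady state bounds the state, and hence its derivative. So every solution is defined on $[0,\infty)$, and $y(t)$ and $\mu(t)$ are bounded and uniformly continuous.
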